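# How Far Beyond KL? A Complexity Dichotomy for $f$-MICL

Claude

*Autonomous unpublished manuscript*

## Abstract

The $f$-MICL framework of Lu et al. (2023) replaces the Kullback–Leibler (KL) divergence in contrastive learning by an $f$-divergence, and the cosine similarity by an $f$-Gaussian similarity. We ask two questions: (1) For which $f$ can the objective still be optimized efficiently? (2) How much can be lost for the other $f$? We study worst-case finite datasets, unconstrained encoders, and $f\in C^3$ with $f''>0$.

For the first question we prove a dichotomy. Unless P = NP, the optimum can be efficiently approximated to every fixed additive accuracy, at all hyperparameters, if and only if $1\le -uf'''(u)/f''(u)\le 2$ for all $u>0$. KL is an endpoint of this range. For the Pearson divergence and every Tsallis divergence of order above one, at any fixed hyperparameters, some constant additive accuracy is NP-hard to reach. Spurious local maxima also persist in all sufficiently large feature dimensions.

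For the second question we assume the Small-Set Expansion Hypothesis and that $f'(0^+)$ is finite. With a large weight on negative pairs and a small bandwidth, it is then hard to do noticeably better than random features, even when a nearly perfect two-dimensional encoder exists.

## 1 Introduction

Contrastive learning trains an encoder to give similar features to two augmented views of one image, and dissimilar features to views of different images. Its standard objectives are derived from the KL divergence. Lu et al. (2023) proposed $f$-MICL, which allows any $f$-divergence and pairs it with a matching $f$-Gaussian similarity.

They also gave a rule for selecting $f$. If the function in the negative term is strictly convex, then this term arranges a batch of at most $d+1$ features in $\mathbb R^d$ as a regular simplex. They list six divergences as satisfying the rule, choose among them by validation, and leave a theoretical choice of $f$ open.

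The rule describes the optimum of one term. It does not say whether the optimum of the whole objective can be found. This leads to two questions:

*(1) How far beyond KL can we go while keeping an objective that can be optimized efficiently?*

*(2) Beyond that point, how large can the gap be between the best encoder and those we can compute?*

It is easy to see that the objective is concave in the Gram matrix of the features for a range of divergences running from KL to reverse KL. Our main result is the converse. Non-concavity alone does not imply hardness, and $f$-MICL leaves little freedom for a reduction. Negative pairs must be independent samples, positive pairs must be conditionally independent views, and the algorithm may use as many feature dimensions as it likes. We show that an arbitrarily small violation of concavity is nevertheless enough.

Our contributions, for smooth $f$, finite datasets and unconstrained encoders, are the following:

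- Outside the concave range, $f$-MICL is NP-hard to approximate within a constant that does not shrink with the feature dimension (Theorem 4). This holds for every weighting parameter if $f$ satisfies the rule of Lu et al., and for weighting parameters below an explicit threshold otherwise.
- Under the same conditions, a single dataset has spurious local maxima in every sufficiently large dimension. Together, these results determine exactly which divergences are tractable at all hyperparameters (Corollary 5).
- If $f'(0^+)$ is finite and the Small-Set Expansion Hypothesis holds, then for a large weight and a small bandwidth the hardness gap covers almost the whole range from random features to a perfect encoder (Theorem 6).

## 2 The $f$-MICL Objective

Throughout, $f\in C^3(0,\infty)$ and $f''>0$. The scale $\mu$, the bandwidth $\sigma$ and the weighting parameter $\alpha$ are fixed positive constants.

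**Definition 1 (dataset).** A dataset consists of a set $\mathcal X$ of $n$ views and finitely many images $z$. Each image has a probability $\pi_z$ and an augmentation distribution $p(\cdot\mid z)$ on $\mathcal X$. We write
$$p_+(x,y)=\sum_z\pi_z\,p(x\mid z)\,p(y\mid z),\qquad p(x)=\sum_z\pi_z\,p(x\mid z),\qquad p_\times=p\otimes p .$$
An algorithm receives all these probabilities as rational numbers.

An encoder is any map $g:\mathcal X\to\mathbb S^{d-1}$, and $x^g:=g(x)$. For unit vectors with inner product $t$, the Gaussian kernel $\mu\exp(-\|x^g-y^g\|^2/2\sigma^2)$ equals $G(t):=\mu e^{(t-1)/\sigma^2}$. With $f^*$ the convex conjugate of $f$, put
$$s:=f'\circ G,\qquad h:=f^*\circ f'\circ G=G\,f'(G)-f(G).$$
The function $s$ is the $f$-Gaussian similarity. The $f$-MICL objective, to be maximized, is
$$J(g)=\mathbb E_{p_+}\,s(x^g\cdot y^g)-\alpha\,\mathbb E_{p_\times}\,h(x^g\cdot y^g).\tag{1}$$
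For i.i.d. images, this is the expected mini-batch objective of Lu et al. (2023, Algorithm 1) at every batch size $N\ge2$. We write $\mathrm{OPT}_d$ for its maximum in dimension $d$, and $\mathrm{OPT}:=\sup_d\mathrm{OPT}_d=\mathrm{OPT}_n$. The selection rule of Lu et al. (2023, Theorem 4) says that $h$ is strictly convex on $[-1,1]$.

Define $\lambda_f(u):=-uf'''(u)/f''(u)$. Differentiation gives
$$s'=\frac{Gf''(G)}{\sigma^2}>0,\qquad h'=Gs',\qquad s''=\frac{s'}{\sigma^2}\bigl(1-\lambda_f(G)\bigr),\qquad h''=\frac{h'}{\sigma^2}\bigl(2-\lambda_f(G)\bigr).\tag{2}$$

## 3 The Complexity of $f$-MICL

We first record the range in which $f$-MICL is tractable, and then show that it cannot be enlarged. The proofs are in Appendices A and B.

### 3.1 The concave range

By (2), $s$ is concave and $h$ is convex exactly when
$$1\le\lambda_f(u)\le2\qquad\text{for all }u\in[\mu e^{-2/\sigma^2},\,\mu].\tag{3}$$
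The following consequence is standard.

**Proposition 2 (tractability).** Suppose that (3) holds.

(a) If $d\ge n$, every local maximizer of $J$ is global.

(b) For each fixed $\varepsilon>0$, a polynomial-time algorithm finds an $n$-dimensional encoder with $J\ge\mathrm{OPT}-\varepsilon$. A random projection to any dimension $d$ loses at most $3\sqrt{2/d}\,(\max s'+\alpha\max h')$ in expectation.

Within this range, a larger feature dimension therefore makes the optimization error as small as desired, uniformly over datasets.

### 3.2 Hardness outside the concave range

**Assumption 3.** Either $h$ is strictly convex, or $\alpha G(0)=\alpha\mu e^{-1/\sigma^2}<1$.

The first alternative is the selection rule of Lu et al., and it allows any $\alpha$. The second allows any $f$. By Jensen's inequality, it includes the setting in which the $f$-Gaussian similarity was derived, where $\alpha=1$ and $G$ has mean one under independent uniform features.

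**Theorem 4 (hardness).** Suppose that (3) fails and Assumption 3 holds. There are constants $d_0\in\mathbb N$, $\varepsilon_0>0$ and $J_\star\in\mathbb R$, depending only on $(f,\mu,\sigma,\alpha)$, with the following properties.

(a) It is NP-hard to distinguish datasets with $\mathrm{OPT}_{d_0}\ge J_\star+\varepsilon_0$ from datasets with $\mathrm{OPT}\le J_\star$.

(b) There is one dataset on which, for every $d\ge d_0$, the objective has a local maximizer $g$ with $J(g)\le\mathrm{OPT}_{d_0}-\varepsilon_0$. Every continuous path from $g$ to a global maximizer passes through an encoder of value at most $J(g)-\varepsilon_0$.

Part (a) compares a fixed dimension with all dimensions. Unless P = NP, no polynomial-time algorithm always comes within $\varepsilon_0/2$ of the best $d_0$-dimensional encoder, however many dimensions it uses. Part (b) needs no complexity assumption.

**Proof idea:** Almost all the probability goes to a constant number of views whose features are forced into a regular simplex. The repulsion from a simplex with $k$ vertices is constant up to $O(1/k)$. Positive pairs attached to it, however, can exert a prescribed linear force of order $1/\sqrt k$. This difference in scale lets us steer the remaining features. Combined with any failure of (3), these forces confine a feature to two positions. Positive pairs between such features then encode Max-Cut.

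**Corollary 5 (dichotomy).** Statements (i) and (ii) below are equivalent. If P ≠ NP, they are also equivalent to (iii).

(i) $1\le\lambda_f(u)\le2$ for all $u>0$.

(ii) For all $\mu,\sigma,\alpha$, all datasets and all $d\ge n$, every local maximizer of $J$ is global.

(iii) For all $\mu,\sigma,\alpha$ and each fixed $\varepsilon>0$, $\mathrm{OPT}$ can be computed within additive error $\varepsilon$ in polynomial time.

### 3.3 Approximation resistance

The constant $\varepsilon_0$ in Theorem 4 is small. We next show that the gap can be nearly as large as possible.

Suppose that $f'(0):=f'(0^+)$ is finite, so that $f(0):=f(0^+)$ is also finite. Rescale the objective as
$$\bar J(g):=\frac{J(g)-f'(0)-\alpha f(0)}{f'(\mu)-f'(0)}.$$
Always $\bar J\le1$. The value $1$ corresponds to identical features on positive pairs and a vanishing kernel on negative pairs. The value $0$ corresponds to a vanishing kernel on all pairs.

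We use the Small-Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer (2010). It states that for every $\eta>0$ there is $\delta>0$ for which it is NP-hard to distinguish two kinds of graphs. In the first, some vertex set of volume $\delta$ has edge expansion at most $\eta$. In the second, all such sets have expansion at least $1-\eta$.

**Theorem 6 (approximation resistance).** Assume SSEH and $f'(0^+)>-\infty$. Fix $\mu>0$ and $\varepsilon\in(0,1/4)$. For every sufficiently large $\alpha$, and every $\sigma$ that is sufficiently small given $\alpha$, it is NP-hard to distinguish the following cases:

- some encoder into the circle $\mathbb S^1$ has $\bar J\ge1-\varepsilon$;
- every encoder, in every dimension, has $\bar J\le\varepsilon$.

This holds on datasets for which independent uniform features on the circle have $\mathbb E\bar J\ge-\varepsilon$.

The hyperparameters in Theorem 6 are constants and do not grow with the dataset.

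## 4 Examples

Table 1 applies our results to the nine divergences discussed by Lu et al. "Tractable" refers to Proposition 2 and "hard" to Theorem 4.

**Table 1:** Complexity of $f$-MICL for common divergences.

| Divergence | $f''(u)$ | $\lambda_f(u)$ | Conclusion |
|---|---|---|---|
| KL | $1/u$ | $1$ | always tractable |
| Jensen–Shannon | $1/(u+u^2)$ | $(1+2u)/(1+u)$ | always tractable |
| Squared Hellinger | $u^{-3/2}/2$ | $3/2$ | always tractable |
| Jeffrey | $(1+u)/u^2$ | $(2+u)/(1+u)$ | always tractable |
| Reverse KL | $u^{-2}$ | $2$ | always tractable |
| Pearson $\chi^2$ | $2$ | $0$ | always hard |
| Tsallis, order $\nu>1$ | $\nu u^{\nu-2}$ | $2-\nu$ | always hard |
| Vincze–Le Cam | $8/(1+u)^3$ | $3u/(1+u)$ | hard if $\mu\le2$ and $\mu e^{-2/\sigma^2}<1/2$ |
| Neyman $\chi^2$ | $2u^{-3}$ | $3$ | hard if $\alpha\mu e^{-1/\sigma^2}<1$ |

**The six recommended divergences:** Lu et al. report experiments with $\mu=1$ and $(2\sigma^2)^{-1}\in\{1,20\}$. At these values, KL, Jensen–Shannon and squared Hellinger are tractable. Pearson, Tsallis and Vincze–Le Cam are hard for every $\alpha$. These three also have finite $f'(0^+)$, so Theorem 6 applies to them for large $\alpha$ and small $\sigma$.

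**Comparison with the cosine similarity:** Replace $s$ by an increasing affine function with values in the interior of the domain of $f^*$. Then $f^*\circ s$ is convex for every $f$, and the proof of Proposition 2 applies. The hardness is therefore caused by the $f$-Gaussian similarity. For Pearson, changing only the similarity turns a tractable objective into one covered by Theorems 4 and 6.

## 5 Related Work

**Optima of contrastive objectives.** Wang and Isola (2020), Lu et al. (2023) and Koromilas et al. (2024) describe optimal features when positive pairs can be aligned perfectly. HaoChen et al. (2021) study overlapping augmentations as in Definition 1, and their spectral loss is minimized by an eigendecomposition. The calculation behind (3) parallels the convexity criterion for composite losses of Reid and Williamson (2010). We claim no novelty for that calculation or for Proposition 2.

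**Hardness of contrastive learning.** The closest lower bounds concern triplets. Yan et al. (2025) prove PLS- and CLS-hardness of finding local optima of triplet objectives. Arvanitakis et al. (2026) prove Unique Games hardness of satisfying noticeably more than half of the triplets. In these problems the instance selects the negatives for each anchor. In (1), the negatives are independent samples and the objective is smooth. We are not aware of an earlier hardness result for (1), or of an earlier classification of divergences by the complexity of this problem.

**Dichotomies and expansion.** Thapper and Živný (2016) prove a dichotomy for finite-valued constraint satisfaction in which the hard cases express Max-Cut. Our two-state potentials follow that idea, although their theorem concerns finite domains and does not apply here. Theorem 6 builds on the hardness result of Raghavendra et al. (2012) and the random partition of Datar et al. (2004).

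## 6 Conclusion

Unless P = NP, $f$-MICL is tractable at all hyperparameters exactly when $\lambda_f$ stays between its values for KL and reverse KL. The selection rule of Lu et al. asks for convexity of the negative term. Among objectives that satisfy it, tractability is equivalent to one further condition: concavity of the similarity.

**Limitations and future work.** Our results concern the objective value on worst-case data, and they do not predict accuracy on natural images. We have not estimated $d_0$ or $\varepsilon_0$, and $d_0$ may far exceed the dimensions used in practice. For individual hyperparameters, one case remains unclassified: (3) fails, $h$ is not strictly convex, and $\alpha G(0)\ge1$. It would also be interesting to prove Theorem 6 without SSEH.

## Appendix A: Additional theoretical results

This appendix proves the two lemmas behind Theorem 4.

**Notations.** We view $\mathbb R^5$ as the first five coordinates of $\mathbb R^d$. Fix unit vectors $v_0,\dots,v_5\in\mathbb R^5$ such that $v_0$ is orthogonal to the others and $v_i\cdot v_j=-1/4$ for $1\le i<j\le5$. Put $L:=2\max s'$. Given $\theta\in(0,\pi/2]$, define for $j=1,\dots,4$
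$$\xi_j^\pm:=\cos\theta\,v_0\pm\sin\theta\,v_j,\qquad \rho_j(x):=\min_\pm\sqrt{2-2x\cdot\xi_j^\pm}.$$
For a unit vector $x$, $\rho_j(x)$ is its distance to the nearer of the two states $\xi_j^\pm$.

### A.1 Two-state potentials

Given a unit vector $a\in\mathbb R^5$, a *potential* is a function
$$u(x)=\ell\cdot x+\sum_b w_b\,s(x\cdot b)-m\,h(x\cdot a),$$
where $\ell\in\mathbb R^5$, $w_b\ge0$ and $m\ge0$. The sum runs over finitely many unit vectors $b\in\mathbb R^5$, called anchors.

**Lemma 7 (two states).** Suppose that (3) fails. There are $\theta$ and $a$ with the following property. For every $\varepsilon>0$ there are potentials $u_1,\dots,u_4$ and a number $u_\star$ such that
$$u_j(\xi_j^\pm)=u_\star,\qquad u_j(x)\le u_\star+\varepsilon-L\rho_j(x)\quad\text{for all }x\in\mathbb S^{d-1},\ d\ge5.\tag{4}$$
The quantities $\|\ell\|$, $\sum_bw_b$ and $m$ are the same for all four potentials. If $h$ is convex, then $m=0$.

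*Proof.* It suffices to construct $u_1$ with $a\in\mathrm{span}(v_0,v_5)$. The reflection exchanging $v_1$ and $v_j$ fixes $v_0$ and $v_5$, and so turns $u_1$ into $u_j$.

All functions in (4) depend only on the projection of $x$ to $\mathbb R^5$, so we work on the closed unit ball $\mathbb B\subset\mathbb R^5$. We first find potentials $\phi_1,\phi_2$ such that
$$\operatorname*{argmax}_{M}\phi_2=\{\xi_1^+,\xi_1^-\},\qquad\text{where }M:=\operatorname*{argmax}_{\mathbb B}\phi_1.\tag{5}$$

*Case 1: $s$ is not concave.* Take a point of $(-1,1)$ where $s$ lies strictly below its least concave majorant. Take a supporting line of the majorant there, with slope $c$. This line touches the graph of $s$ on both sides of the point. Let $t_-<t_+$ be the nearest touching points on the two sides. Then $s(t)-ct$ attains its maximum over $[-1,1]$ at $t_\pm$, and nowhere between them.

Write $t_\pm=\cos(\beta\mp\theta)$ with $0\le\beta-\theta<\beta+\theta\le\pi$. Set $a=v_0$ and
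$$b=\cos\beta\,v_0+\sin\beta\,v_1,\qquad b^\perp=\sin\beta\,v_0-\cos\beta\,v_1,$$
$$\phi_1(x)=s(x\cdot b)-c\,x\cdot b,\qquad\phi_2(x)=x\cdot v_0 .$$
Since $\xi_1^\pm\cdot b=t_\pm$, both states lie in $M$.

For $x\in M$, write $x\cdot b=\cos\varphi$ with $\varphi\in[0,\pi]$. Then $|\varphi-\beta|\ge\theta$ and $x\cdot b^\perp\le\sin\varphi$. As $v_0=\cos\beta\,b+\sin\beta\,b^\perp$ and $\sin\beta>0$,
$$\phi_2(x)\le\cos(\varphi-\beta)\le\cos\theta .$$
Equality holds exactly when $\varphi=\beta\mp\theta$ and $x=\cos\varphi\,b+\sin\varphi\,b^\perp$, that is, when $x=\xi_1^\pm$. This proves (5) without using $h$.

*Case 2: $s$ is concave.* Then $h$ is not convex. By (2) and continuity, there is $t_0\in(-1,1)\setminus\{0\}$ with $h''(t_0)<0$ and $s''(t_0)<0$. Hence $t_0$ is the unique maximizer of the concave function $s(t)-s'(t_0)t$.

Choose $\theta>0$ so small that $\cos\theta>|t_0|$ and $h''<0$ on $[t_0-\sin\theta,t_0+\sin\theta]\subset(-1,1)$. Define $\beta\in(0,\pi)$ by $\cos\beta=t_0/\cos\theta$. Write $-v_5=\frac14v_1+\frac{\sqrt{15}}4v'$, where $v'$ is a unit vector orthogonal to $v_0$ and $v_1$. Set
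$$a=\cos\beta\,v_0-\sin\beta\,v_5,\qquad b_\pm=\cos\beta\,v_0\pm\sin\beta\,v',$$
$$\phi_1(x)=\sum_\pm\bigl[s(x\cdot b_\pm)-s'(t_0)\,x\cdot b_\pm\bigr].$$
Both $\cos\beta$ and $\sin\beta$ are nonzero. Hence $M=\{x\in\mathbb B:x\cdot v_0=\cos\theta,\ x\cdot v'=0\}$.

On $M$, the coordinate $y=x\cdot v_1$ ranges over $[-\sin\theta,\sin\theta]$, and the endpoints are reached only at $\xi_1^\pm$. Also $x\cdot a=t_0+\frac14y\sin\beta$. So $\phi_2(x)=-h(x\cdot a)+c\,x\cdot v_1$ is a strictly convex function of $y$ on $M$. Choosing $c$ to equalize its two endpoint values gives (5).

*From (5) to (4).* For continuous functions $\phi,\psi$ on a compact set,
$$\max\bigl[K(\phi-\max\phi)+\psi\bigr]\longrightarrow\max_{\operatorname{argmax}\phi}\psi\qquad\text{as }K\to\infty .$$
Applying this on $M$ gives $K_2>0$ such that
$$\psi:=K_2\bigl(\phi_2-\phi_2(\xi_1^+)\bigr)+L\rho_1\le\varepsilon/2\quad\text{on }M.$$
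Applying it on $\mathbb B$ gives $K_1>0$ such that $K_1(\phi_1-\phi_1(\xi_1^+))+\psi\le\varepsilon$ on $\mathbb B$. Take $u_1=K_1\phi_1+K_2\phi_2$. ∎

### A.2 Realizing spring systems by datasets

A *spring system* is a function of finitely many variables $x_i\in\mathbb S^{d-1}$ of the form
$$F(x)=\sum_i\ell_i\cdot x_i+\sum_{i<j}w_{ij}\,s(x_i\cdot x_j)-\sum_im_i\,h(x_i\cdot a),$$
with $\ell_i\in\mathbb R^5$ and $w_{ij},m_i\ge0$. Its *totals* are $\sum_i\|\ell_i\|$, $\sum_{i<j}w_{ij}$ and $\sum_im_i$. In the next lemma, datasets may have real probabilities.

**Lemma 8 (realization).** Suppose that Assumption 3 holds. Fix $a$, $\varepsilon>0$ and the three totals, with $\sum_im_i=0$ unless $\alpha G(0)<1$. There are constants $d_0$, $\gamma>0$ and $C_0$ with the following property. For every spring system $F$ with these totals there is a dataset, whose views include the variables of $F$, such that
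$$\Bigl|\max_{g:\,(g(i))_i\in\Omega}J(g)-C_0-\gamma\max_\Omega F\Bigr|\le\gamma\varepsilon\tag{6}$$
for every $d\ge d_0$ and every nonempty closed $O(d)$-invariant set $\Omega$ of configurations.

*Proof.* Implied constants depend only on $f,\mu,\sigma,\alpha$ and the totals.

*Step 1: a simplex that produces linear forces.* Let $k$ be a large multiple of $10$, and put
$$\delta=k^{-3/4},\qquad\kappa=k/\sqrt{5(k-1)},\qquad d_0=k+1 .$$
Let $\omega_1,\dots,\omega_k$ list the vectors $\pm e_1,\dots,\pm e_5$ equally often. Let $a_1,\dots,a_k\in\mathbb R^{k-1}$ be unit vectors forming a centered regular simplex. Their Gram matrix is $\frac k{k-1}(I-\frac1k\mathbf 1\mathbf 1^\top)$. Hence, for unit $x$ and $\ell\in\mathbb R^5$,
$$\sum_la_l=0,\qquad\sum_l(x\cdot a_l)^2\le2,\qquad\Bigl\|\sum_l(\ell\cdot\omega_l)a_l\Bigr\|=\kappa\|\ell\|.$$
By the last identity, we can apply an orthogonal map to the simplex so that $\sum_l(\ell\cdot\omega_l)a_l=\kappa\ell$ for all $\ell\in\mathbb R^5$. For $\phi\in\{G,s,h\}$ and $r\ge\|\ell\|$, Taylor's theorem now gives
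$$\sum_{l=1}^k(r+\ell\cdot\omega_l)\,\phi(x\cdot a_l)=kr\,\phi(0)+\kappa\,\phi'(0)\,\ell\cdot x+O(r).\tag{7}$$

*Step 2: the frame.* We build a dataset, called the frame, with pair distribution $P_0$, marginal $p_0$ and objective $J_0$. Its maximizers will be exactly the orthogonal images of the reference encoder $l\mapsto a_l$.

Suppose first that $\alpha G(0)\ge1$, so that $h$ is strictly convex. Take $k$ equally likely images, each with its own single view, and put $p_0(0):=0$. The mean inner product between distinct features is at least $-1/(k-1)$. Since $h$ is increasing and strictly convex, Jensen's inequality shows that the maximizers are the centered regular simplices. This is Theorem 4 of Lu et al. (2023).

Suppose now that $\alpha G(0)<1$. Use views $0,1,\dots,k$, with $a_0:=a$, $p_0(0)=\delta$ and $p_0(l)=(1-\delta)/k$ for $l\ge1$. Define
$$Q_{ll'}=\alpha\,p_0(l)\,p_0(l')\,G(a_l\cdot a_{l'}).$$
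By (7), row $l$ of $Q$ sums to $p_0(l)(\alpha G(0)+O(\delta))$. For large $k$, this is less than $p_0(l)$.

For a standard Gaussian vector $Z$, we have $Q=\mathbb E[YY^\top]$, where
$$Y_l=\sqrt{\alpha\mu}\,e^{-1/\sigma^2}p_0(l)\,e^{Z\cdot a_l/\sigma}>0 .$$
The mean of a finite-dimensional random vector lies in the convex hull of its range. So $Q$ is a finite sum of matrices $yy^\top$ with positive $y$. Each summand defines an image of probability $\|y\|_1^2$ with augmentation distribution $y/\|y\|_1$. Add single-view images to bring the marginal up to $p_0$.

With $t_{ll'}=g(l)\cdot g(l')$, the resulting objective is
$$J_0=\text{const}+\alpha\sum_{l\ne l'}p_0(l)p_0(l')\bigl[G(a_l\cdot a_{l'})\,s(t_{ll'})-h(t_{ll'})\bigr].$$
By (2), the bracket has derivative $(G(a_l\cdot a_{l'})-G(t))\,s'(t)$ in $t=t_{ll'}$. It is therefore uniquely maximized at $t=a_l\cdot a_{l'}$, as required.

For either frame, (7) shows that the repulsion felt by a unit vector $x$ is
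$$\alpha\sum_lp_0(l)\,h(x\cdot a_l)=\text{const}+\alpha\,p_0(0)\,h(x\cdot a)+O(1/k).\tag{8}$$

*Step 3: light images.* Introduce a new view for each variable $i$ of $F$, and the following weighted images:

1. for each $i$, an image with the single view $i$ and weight $m_i/(2\alpha)$;
2. for each $i<j$, an image with equally likely views $i,j$ and weight $2\delta w_{ij}$;
3. for each $i$ and each frame view $l\ge1$, an image with equally likely views $i,l$ and weight $\dfrac{2\delta}{\kappa s'(0)}(\|\ell_i\|+\ell_i\cdot\omega_l)$.

All weights are nonnegative. Those of types 2 and 3 sum to $O(k^{-1/4})$. The sum $\Lambda$ of all weights is $O(1)$ and depends on $F$ only through its totals. Let $P_1$ and $p_1$ be the unnormalized pair measure and marginal of these images.

For small $\eta>0$, form the final dataset by multiplying these weights by $\eta$ and the frame probabilities by $1-\eta\Lambda$. Write $\langle P,\phi\rangle=\sum_{x,y}P(x,y)\phi(x^g\cdot y^g)$. Expanding (1) gives
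$$J=J_0+\eta D+O(\eta^2),\qquad D:=\langle P_1-\Lambda P_0,s\rangle-2\alpha\langle(p_1-\Lambda p_0)\otimes p_0,h\rangle.\tag{9}$$

Suppose that the frame is in its reference position and $g(i)=x_i$. An image of weight $w$ with equally likely views $x,y$ contributes $\frac w2(s(1)+s(x^g\cdot y^g))$ to $\langle P_1,s\rangle$. So (7) gives
$$\langle P_1,s\rangle=\text{const}+\delta\sum_{i<j}w_{ij}s(x_i\cdot x_j)+\delta\sum_i\ell_i\cdot x_i+O(\delta/\kappa).$$
For both frames we have $p_0(0)m_i=\delta m_i$. So (8) gives
$$2\alpha\langle p_1\otimes p_0,h\rangle=\text{const}+\delta\sum_im_ih(x_i\cdot a)+O(\delta k^{-1/4}+1/k).$$
Thus $D=C_1+\delta F(x)+O(1/k)$, where $C_1$ depends on $F$ only through its totals. Since $1/k=o(\delta)$, we can fix $k$ so that
$$|D-C_1-\delta F(x)|\le\delta\varepsilon/3\quad\text{when the frame is in its reference position.}\tag{10}$$

*Step 4: the frame barely moves.* There is $K>0$, depending on neither $F$ nor $d$, such that $|D|\le K$ and moving each frame feature by at most $r$ changes $D$ by at most $Kr$. Put $r=\delta\varepsilon/(3K)$.

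By Step 2 and compactness, there is $\zeta>0$ with the following property: if $J_0(g)\ge\max J_0-\zeta$, an orthogonal map brings every frame feature within $r$ of its reference position. One $\zeta$ works for all $d\ge d_0$, because the frame features span at most $d_0$ dimensions.

Fix $\eta$ so small that $\eta\Lambda<1$, the remainder in (9) is at most $\eta\delta\varepsilon/3$ in absolute value, and $2\eta K+2\eta\delta\varepsilon/3\le\zeta$. Put $\gamma=\eta\delta$ and $C_0=\max J_0+\eta C_1$.

For the lower bound in (6), use the reference frame together with a maximizer of $F$ on $\Omega$, and apply (9) and (10).

For the upper bound, let $g$ attain the maximum in (6). Comparing $g$ with the encoder obtained by resetting its frame to the reference position shows that $J_0(g)\ge\max J_0-\zeta$. Both $J$ and $\Omega$ are $O(d)$-invariant, so we may assume that the frame of $g$ is within $r$ of the reference. Then $D(g)\le C_1+\delta\max_\Omega F+2\delta\varepsilon/3$, and (9) completes the proof. ∎

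## Appendix B: Proofs

### Proof of Proposition 2

Under (3), $J$ is a concave function of the Gram matrix $\Sigma$. This matrix ranges over the convex set of positive semidefinite matrices with unit diagonal.

(a) If $d\ge n$, the feature matrix can be written as $U\Sigma^{1/2}$ with $U^\top U=I_n$. The map $\Sigma'\mapsto U(\Sigma')^{1/2}$ is continuous. A local maximizer over encoders therefore gives a local maximizer over Gram matrices, which is global by concavity.

(b) Approximate $s$ and $-h$ uniformly by concave piecewise linear functions with rational coefficients. This gives a semidefinite program, which can be solved and factored to constant accuracy in polynomial time (Grötschel et al., 1988).

For the projection, let $R$ be a $d\times n$ matrix with independent $N(0,1/d)$ entries. For unit vectors $x,y$,
$$\Bigl|\frac{Rx\cdot Ry}{\|Rx\|\|Ry\|}-x\cdot y\Bigr|\le|Rx\cdot Ry-x\cdot y|+\bigl|\|Rx\|^2-1\bigr|+\bigl|\|Ry\|^2-1\bigr|.$$
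Each term on the right has second moment at most $2/d$. The Lipschitz bounds for $s$ and $h$ give the claim. ∎

### Proof of Theorem 4

Fix $\theta$ and $a$ from Lemma 7, and put
$$s_0=s(\cos^2\theta),\qquad s_\pm=s\bigl(\cos^2\theta\pm\tfrac14\sin^2\theta\bigr).$$
Then $s_-<s_0<s_+$. Let $\varepsilon>0$ be a constant chosen below, and take the corresponding potentials $u_1,\dots,u_4$.

*From graphs to spring systems.* Let $\Gamma=(V,E)$ be a graph of maximum degree at most three with no isolated vertices. Choose a proper coloring $\chi:V\to\{1,2,3,4\}$ greedily, and define
$$F_0(x)=\frac1{|E|}\sum_{ij\in E}\bigl[u_{\chi(i)}(x_i)+u_{\chi(j)}(x_j)+s(x_i\cdot x_j)\bigr].$$
Let $B$ be the set of all anchors of the four potentials. Let $w$ be the total weight of the anchor terms in $F_0$, which does not depend on $\Gamma$.

Replace each anchor $b$ in the terms $s(x_i\cdot b)$ by a new variable $y_b$, and add $K\sum_{b\in B}b\cdot y_b$. This gives a spring system $F(x,y)$. For a large constant $K$,
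$$F(x,y)-K|B|-F_0(x)\le\sum_{b\in B}\Bigl(wL\|y_b-b\|-\frac K2\|y_b-b\|^2\Bigr)\le\frac{|B|w^2L^2}{2K}\le\varepsilon .$$
The left side vanishes when $y_b=b$ for all $b$.

*From spring systems to datasets.* The totals of $F$ do not depend on $\Gamma$. If $\sum_im_i>0$, then $h$ is not convex by Lemma 7, so Assumption 3 gives $\alpha G(0)<1$. Hence Lemma 8 applies, with constants independent of $\Gamma$.

The resulting dataset has $O(|E|)$ images. Its frame is fixed, and every other image has one view or two equally likely views. Each image probability is a constant from a fixed finite list, multiplied by $1$, $1/|E|$ or $\deg(i)/|E|$. These multipliers have bounded sum.

Replace the finitely many real constants by nearby rationals and normalize. This changes $p_+$ by an arbitrarily small amount in total variation, uniformly in $\Gamma$. We make the change so small that $J$ changes by at most $\gamma\varepsilon$ for every encoder. The dataset can now be computed in polynomial time.

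Put $C=C_0+\gamma K|B|$. For every $d\ge d_0$ and every nonempty closed $O(d)$-invariant constraint $\Omega$ on the vertex variables, we have shown that
$$-2\varepsilon\le\frac{\max_\Omega J-C}{\gamma}-\max_\Omega F_0\le3\varepsilon.\tag{11}$$

*Part (a).* Let $\mathrm{cut}(\Gamma)$ be the largest fraction of edges in a cut. There are constants $c_1<c_2$ such that distinguishing $\mathrm{cut}(\Gamma)\ge c_2$ from $\mathrm{cut}(\Gamma)\le c_1$ is NP-hard for graphs of maximum degree three (Berman and Karpinski, 1999).

Suppose that every $x_i$ is one of the states $\xi_{\chi(i)}^\pm$. An edge then contributes $2u_\star+s_+$ if its two signs differ, and $2u_\star+s_-$ otherwise. For arbitrary $x$, move every $x_i$ to its nearer state. By (4) and $L\ge\max s'$, this lowers each edge term by at most $2\varepsilon$. Therefore
$$0\le\max F_0-\bigl[2u_\star+s_-+(s_+-s_-)\,\mathrm{cut}(\Gamma)\bigr]\le2\varepsilon .$$

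Choose $\varepsilon=(s_+-s_-)(c_2-c_1)/10$ and
$$J_\star=C+\gamma\bigl[2u_\star+s_-+(s_+-s_-)c_1+5\varepsilon\bigr].$$
By (11), $\mathrm{cut}(\Gamma)\le c_1$ implies $\mathrm{OPT}_d\le J_\star$ for all $d\ge d_0$, and hence $\mathrm{OPT}\le J_\star$. Likewise, $\mathrm{cut}(\Gamma)\ge c_2$ implies $\mathrm{OPT}_{d_0}\ge J_\star+3\gamma\varepsilon$.

*Part (b).* Run the construction with $\varepsilon=(s_+-s_0)/10$ on a single edge with colors $1$ and $2$. Let
$$\Omega_\le=\{x_1\cdot x_2\le\cos^2\theta\},\qquad\Omega_==\{x_1\cdot x_2=\cos^2\theta\}.$$
On $\Omega_=$ we have $\rho_1(x_1)+\rho_2(x_2)\ge\frac14\sin^2\theta$. The choice of $L$ gives $\frac L4\sin^2\theta\ge s_+-s_-$. Hence (4) yields, in every dimension $d\ge d_0$,
$$\max_{\Omega_=}F_0\le2u_\star+s_--8\varepsilon,$$
$$2u_\star+s_-\le\max_{\Omega_\le}F_0\le2u_\star+s_+-8\varepsilon,\qquad\max F_0\ge2u_\star+s_+ .$$
By (11),
$$\max_{\Omega_=}J+3\gamma\varepsilon\le\max_{\Omega_\le}J\le\mathrm{OPT}_{d_0}-3\gamma\varepsilon .$$
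A maximizer $g$ of $J$ over $\Omega_\le$ thus lies in the open set $\{x_1\cdot x_2<\cos^2\theta\}$, so it is a local maximizer. Every global maximizer lies outside $\Omega_\le$, so any path from $g$ to one crosses $\Omega_=$.

Finally, take the larger of the two values of $d_0$ from (a) and (b), and let $\varepsilon_0$ be the smaller of the two values of $3\gamma\varepsilon$. ∎

### Proof of Corollary 5

Statement (i) implies (ii) and (iii) by Proposition 2. If (i) fails at $u_0$, take $\mu=u_0$, any $\sigma$, and $\alpha<1/G(0)$. Then Theorem 4(b) contradicts (ii), and Theorem 4(a) contradicts (iii) unless P = NP. ∎

### Proof of Theorem 6

We view a weighted graph as a symmetric probability distribution $W$ on $V\times V$, with marginal $p$. Let $\Gamma_\rho(v)$ be the probability that two $\rho$-correlated standard Gaussians both exceed the threshold that each exceeds with probability $v$. We use the following result.

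**Theorem 9 (Raghavendra et al., 2012, Theorem 3.5; see also Austrin et al., 2012).** Assume SSEH. For every sufficiently small $\eta>0$, every integer $q\ge2$ and every $\gamma>0$, it is NP-hard to distinguish the following cases.

- *Yes:* $V$ splits into $q$ sets of mass $1/q$, and the edges between different sets have total weight at most $2\eta$.
- *No:* $W(S\times S)\le\Gamma_{1-\eta/2}(p(S))+\gamma$ for all $S\subseteq V$.

Fix such an $\eta\le\varepsilon/8$. Gaussian hypercontractivity gives $\Gamma_\rho(v)\le v^{2/(1+\rho)}$, so $\Gamma_{1-\eta/2}(v)\le v^{1+\beta}$ with $\beta=\eta/4$.

We may assume that all vertices have mass at most $1/q$. Any other graph is not a Yes instance, and we replace it by the uniform distribution on $[q]\times[q]$, which is a No instance.

*The dataset.* An image is a vertex $z\sim p$, and a view is a random neighbor: $p(x\mid z)=W(z,x)/p(z)$. The view marginal is again $p$. Put $r(x,y)=\|x^g-y^g\|/\sigma$. Then
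$$\bar J(g)=\mathbb E_{p_+}\phi(r(x,y))-\alpha\,\mathbb E_{p_\times}\psi(r(x,y)),$$
where, with $u=\mu e^{-r^2/2}$,
$$\phi(r)=\frac{f'(u)-f'(0)}{f'(\mu)-f'(0)},\qquad\psi(r)=\frac{uf'(u)-f(u)+f(0)}{f'(\mu)-f'(0)}.$$
Both functions are positive, decrease to zero, and do not depend on $\alpha$ or $\sigma$. Also $\phi(0)=1$.

*Constants.* Let $c(r)=\mathbb E(1-r|Z_1|)_+$ with $Z_1\sim N(0,1)$. This function is also positive and decreases to zero. Choose $r_0$ with $\phi(r_0)\le\varepsilon/2$, and put $\tau=\varepsilon\,c(r_0)/12$. Choose $v\in(0,1)$, and then $\gamma>0$, so that
$$\frac2\tau\Bigl(\frac{4v}\tau\Bigr)^\beta\le\tau,\qquad\gamma\Bigl(\frac1v+1\Bigr)\le\tau .$$
Choose $r_1$ with $c(r_1)\le\tau v$. Let $\alpha$ be any constant with $\alpha\ge1/(\tau v\,\psi(r_1))$. Finally, fix an integer $q\ge\max\{2,4\alpha\psi(0)/\varepsilon\}$.

*Yes instances.* Map the $q$ parts to $q$ equally spaced points of the circle. Two views of one image lie in different parts with probability at most $4\eta\le\varepsilon/2$. For small $\sigma$,
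$$\bar J\ge1-\frac\varepsilon2-\alpha\Bigl[\frac{\psi(0)}q+\psi\Bigl(\frac{2\sin(\pi/q)}\sigma\Bigr)\Bigr]\ge1-\varepsilon .$$

*Random features.* Let $U,U'$ be independent and uniform on the circle. Since $\sum_xp(x)^2\le1/q$, random features satisfy
$$\mathbb E\bar J\ge-\alpha\bigl[\psi(0)/q+\mathbb E\,\psi(\|U-U'\|/\sigma)\bigr].$$
By dominated convergence, this is at least $-\varepsilon$ for small $\sigma$.

*No instances.* We first show that every partition $\mathcal S$ of $V$ satisfies
$$\sum_{S\in\mathcal S}p_+(S\times S)\le3\tau+\frac1v\sum_{S\in\mathcal S}p(S)^2.\tag{12}$$
For a set $S$, let $T=\{z:p(S\mid z)>\tau\}$. Markov's inequality gives $p(S\cup T)\le2p(S)/\tau$. Applying the No condition to $S\cup T$,
$$p_+(S\times S)=\mathbb E_z\,p(S\mid z)^2\le\tau p(S)+W(T\times S)\le\tau p(S)+\Bigl(\frac{2p(S)}\tau\Bigr)^{1+\beta}+\gamma .$$
Merge the cells of mass at most $v$ greedily into at most $1/v+1$ groups, each of mass at most $2v$. Merging cannot decrease the left side of (12). Summing the last bound over the groups gives at most $3\tau$. The remaining cells contribute at most their total mass, which is at most $v^{-1}\sum_Sp(S)^2$. This proves (12).

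Suppose that some encoder, in some dimension, has $\bar J(g)>\varepsilon$. Then $\mathbb E_{p_+}\phi>\varepsilon$ and $\mathbb E_{p_\times}\psi\le1/\alpha$. Consequently,
$$p_+\bigl(r(x,y)\le r_0\bigr)\ge\frac\varepsilon2,\qquad p_\times\bigl(r(x,y)\le r_1\bigr)\le\frac1{\alpha\psi(r_1)}\le\tau v .$$
Partition the views by the value of $\lfloor Z\cdot x^g/\sigma+Y\rfloor$, where $Z$ is a standard Gaussian vector and $Y$ is independent and uniform on $[0,1]$. Views $x,y$ share a cell with probability $c(r(x,y))$. Therefore
$$\mathbb E\sum_Sp_+(S\times S)\ge\frac\varepsilon2\,c(r_0)=6\tau,\qquad\mathbb E\sum_Sp(S)^2\le c(r_1)+\tau v\le2\tau v .$$
Taking expectations in (12) gives $6\tau\le5\tau$, a contradiction. Every encoder therefore has $\bar J\le\varepsilon$. ∎
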